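# BLIND COMMUNITY DETECTION ON ARBITRARY GRAPHS FROM EXCITATIONS OF LOGARITHMIC RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how low the excitation rank of an unknown graph filter can be if its outputs are to reveal the communities of an unknown graph on $N$ nodes. The existing guarantee for general graphs needs a nearly ideal low-pass filter. For a mild filter, the leading covariance eigenvectors are uninformative until the rank is proportional to $N$. We prove that isotropic excitations of rank $O(a^{-2}\log N)$ suffice on every graph, where $a$ is the least slope of the filter's power response. No spectral gap is needed. At this rank, the squares of the soft-thresholded covariances form a graph that preserves every cut of the hidden one, up to a factor depending only on the filter. For unknown rational filters of bounded order, a second algorithm recovers all Laplacian eigenspaces *exactly* and in the correct order, at an additive cost in rank that depends on the maximum degree but not on $N$. A lower bound shows that the rank $a^{-2}\log N$ is optimal.

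***Index Terms*—** graph signal processing, blind community detection, low-rank excitation, spectral approximation, Cheeger inequality

## 1. INTRODUCTION

Many networks are observed only through the processes that run on them. Graph signal processing models such observations as outputs of a graph filter, and *blind community detection* seeks a partition with a small ratio cut from these outputs alone. Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [1] posed this problem for an unknown filter whose inputs span a subspace of dimension $R\ll N$. They cluster the $K$ leading eigenvectors of the output covariance. Their error bound is governed by the ratio $\eta$ of the filter gains at the $(K+1)$th and $K$th graph frequencies.

For an isotropic excitation, that bound is informative only when $R\gtrsim\eta^2N$. Low rank therefore requires both a gap in the graph spectrum and a filter that falls steeply across it. The journal version [2] points out that $\eta$ can be close to one for the filters modeling opinion dynamics and pricing experiments, and its remedy requires the latent inputs to be known. The later guarantees [3, 4] assume a stochastic block model. Topology inference from spectral templates [5, 6] allows an unknown filter, but starts from accurate estimates of the covariance eigenvectors. Logarithmic sample sizes are known for Gaussian graphical models [7–9], where the graph is the support of the inverse covariance, which amounts to fixing the form of the filter. They are also known for estimating a sparse covariance by thresholding [10]. That error bound is additive, however, and does not control sparse cuts.

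This paper replaces the steep fall of the filter by a lower bound $a$ on its slope, and treats all graphs. We make three contributions.

- From rank $O(a^{-2}\log N)$ we construct a spectral approximation of the hidden Laplacian. Approximation algorithms for the ratio cut, and Cheeger's inequality, thereby become available without access to the graph (Theorem 1).
- We recover the spectral embedding with zero error, so the optimality gap bounded in [1] vanishes (Theorem 2). An exponential-time variant covers long diffusions (Theorem 3).
- Below a constant multiple of this rank, no method finds the communities better than chance (Theorem 4).

The main tool is a classical commutator inequality for Lipschitz functions [12], together with its counterpart for monotone functions. Powers of correlations have long been used as heuristic edge weights [11]. To our knowledge, their spectral equivalence to the hidden graph is new, as are the exact recovery results.

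**Notation.** For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[X,Y]=XY-YX$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$. We set $\|X\|_1=\sum_{ij}|X_{ij}|$ and $\|X\|_{\max}=\max_{ij}|X_{ij}|$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $\mathcal R(X)$ for the range of $X$. Primes never denote derivatives.

## 2. GRAPH FILTERS AND RATIO CUTS

**Graphs and graph filters.** Let $G$ be an undirected graph on $N\ge2$ nodes, with adjacency matrix $A$ and all degrees at most $d$, where $1\le d\le N$. Graphs are unweighted unless stated otherwise. The shift operator is the Laplacian $S=\operatorname{diag}(A\mathbf 1)-A$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2d$. Its orthonormal eigenvectors form $V=[V_K\ V_{N-K}]$. A graph filter is a matrix $H=h(S)$, for a real function $h$.

**Sloped functions.** For $0<a\le b$, a function $c$ is *$(a,b)$-sloped* on a set $I\subseteq\mathbb R$ if

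$$a\le\frac{c(x)-c(y)}{y-x}\le b\qquad\text{for all }x<y\text{ in }I. \tag{1}$$

We write $\kappa=b/a$ and take $a\le1$. A sloped function on a finite set or a closed interval extends to $\mathbb R$ by linear pieces, and we use this extension without comment.

The standard filters $(I+\beta S/d)^{-1}$, $\exp(-\beta S/d)$ and $(I-S/(4d))^{L-1}$ all have $h^2$ sloped on $[0,2d]$. For fixed $\beta>0$ and order $L\ge2$, they have $1/a=O(d)$ and $\kappa=O(1)$. These constants hold on every graph, although $\eta=h(\lambda_{K+1})/h(\lambda_K)$ may be arbitrarily close to one.

**Ratio cuts and spectral clustering.** Let $\operatorname{cut}(U)$ be the total weight of the edges leaving a node set $U$. A partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ is scored by

$$\operatorname{RatioCut}(\mathcal C)=\frac12\sum_{k=1}^K\frac{\operatorname{cut}(\mathcal C_k)}{|\mathcal C_k|}. \tag{2}$$

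Spectral clustering minimizes instead the $K$-means cost of the rows $v_j$ of $V_K$,

$$F(\mathcal C)=\sum_{k=1}^K\sum_{j\in\mathcal C_k}\Big\|v_j-\frac1{|\mathcal C_k|}\sum_{i\in\mathcal C_k}v_i\Big\|_2^2. \tag{3}$$

This cost depends on $V_K$ only through $\mathcal R(V_K)$. Its minimum $F^\star$ is the benchmark in [1].

## 3. COMMUNITY DETECTION AT LOGARITHMIC RANK

We observe

$$y^t=HBz^t+w^t,\qquad t=1,\dots,T, \tag{4}$$

where $z^t\sim\mathcal N(0,I_R)$ and $w^t\sim\mathcal N(0,\sigma^2I_N)$. The matrix $B\in\mathbb R^{N\times R}$ has $\mathcal N(0,1/R)$ entries and is drawn once, so all excitations lie in one random subspace. These variables are all independent and unobserved. Define

$$\hat C=\frac1T\sum_{t=1}^Ty^t(y^t)^\top,\qquad C=\mathbb E\hat C=c(S),\qquad c=h^2+\sigma^2. \tag{5}$$

We call $c$ the *power response*, and choose units so that $\|C\|_2\le1$. Let $n=\min(R,T)$, and let $\xi\in(0,1)$ be a failure probability.

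### 3.1. Community detection algorithms

When $R\ll N$, the matrix $\hat C$ can be far from $C$ in spectral norm. Each of its entries is nevertheless accurate to $O(\sqrt{\log N/n})$. The first algorithm uses only this fact.

**Algorithm 1** Partitioning the squared covariances.

1. **Input:** $\hat C$ and a threshold $\delta>0$.
2. Form the weighted graph with weights
$$W_{ij}=\max\big(|\hat C_{ij}|-\delta,\,0\big)^2,\qquad i\ne j. \tag{6}$$
3. **Output:** its Laplacian $\hat S$, and the result of any chosen partitioning method on $W$.

Squaring is natural because a cut is a commutator. If $X$ is the diagonal projection onto a node set $U$, then $\|[S,X]\|_F^2=2\operatorname{cut}(U)$. Likewise, $\|[C,X]\|_F^2$ is twice the sum of the squared covariances across the cut. In the frequency domain, the entries of these two commutators differ exactly by the slopes in (1), up to sign.

The second algorithm also uses the integrality of $S$. It takes a class $\mathcal F$ of possible power responses, each $(a,b)$-sloped on $[0,2d]$. Let $\mathcal F_\varepsilon\subseteq\mathcal F$ be an $\varepsilon$-net in the uniform norm on $[0,2d]$, with $M$ elements.

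**Algorithm 2** Exact recovery of the spectral embedding.

1. **Input:** $\hat C$, the bounds $a,b,d$, and $\mathcal F_\varepsilon$.
2. For each $c'\in\mathcal F_\varepsilon$, let $\Psi$ be an antiderivative of $-c'$ and set $S'=0$. Repeat the following $\lceil2\log_2N\rceil$ times. Find, to Frobenius accuracy $1/10$, the symmetric minimizer of the convex function
$$X\mapsto\operatorname{tr}\Psi(X)+\langle\hat C,X\rangle+\tfrac a8\|X-S'\|_1. \tag{7}$$
Round its entries to the nearest integers in $[-d,d]$, and call the result $S'$.
3. Keep the pair $(c',S')$ if $S'$ is the Laplacian of a graph with degrees at most $d$ and $C'=c'(S')$ satisfies $\|C'-\hat C\|_{\max}\le a/8$.
4. For every two kept matrices $C',C''$, choose by a fixed rule a unit vector $u$ with $|u^\top(C'-C'')u|=\|C'-C''\|_2$. Select the kept pair minimizing the maximum of $|u^\top(C'-\hat C)u|$ over all these vectors.
5. **Output:** the selected $S'$ and its spectral clustering.

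### 3.2. Theoretical Guarantees

**Theorem 1** *Let $G$ be any graph, and assume that:*

1. *$c$ is $(a,b)$-sloped on the spectrum of $S$;*
2. *$\delta<a/2$ and $n\ge72\,\delta^{-2}\log(4N^2/\xi)$.*

*Then, with probability at least $1-\xi$, Algorithm 1 satisfies*

$$(a-2\delta)^2\,S\ \preceq\ \hat S\ \preceq\ b^2S. \tag{8}$$

*If $G$ is weighted, with nonzero weights at least one, the same holds with $S$ in (8) replaced by the Laplacian of the squared weights.*

All proofs follow the references. Since (8) is multiplicative, it controls arbitrarily sparse cuts and arbitrarily small eigenvalues.

**Corollary 1** *Let $G$ be unweighted and $\delta=a/4$. On the event (8), the following hold.*

*(a) Over any family of partitions, a $\rho$-approximate minimizer of the ratio cut of $W$ is a $4\kappa^2\rho$-approximate minimizer for $G$.*

*(b) (Blind Cheeger inequality.) Among the threshold cuts of a Fiedler vector of $\hat S$, take the one with the least $W$-weight per node of its smaller side $U$. Then, in $G$,*

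$$\operatorname{cut}(U)/|U|\le4\kappa^2\sqrt{2d\lambda_2}. \tag{9}$$

*(c) If $\lambda_{K+1}>0$, spectral clustering on $\hat S$ with exact $K$-means gives a partition $\hat{\mathcal C}$ with*

$$\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}\le2\kappa\sqrt{8K\lambda_K/\lambda_{K+1}}. \tag{10}$$

For instance, combining (a) with the $O(\sqrt{\log N})$-approximation for sparsest cut [14] gives a blind, polynomial-time $O(\kappa^2\sqrt{\log N})$-approximation of the two-way ratio cut. For the filters of Section 2, rank $O(d^2\log N)$ suffices. The next theorem removes the error in (10) altogether.

**Theorem 2** *Let $G$ be any graph with degrees at most $d$, and assume that:*

1. *$c$ agrees on the spectrum of $S$ with a member of $\mathcal F$;*
2. *$\varepsilon<a/(20d)$;*
3. *the rank and the sample size satisfy*
$$n\ge72\max\Big\{\frac{256}{a^2}\log\frac{8N^2}{\xi},\ \frac1{\varepsilon^2}\log\frac{8M^2}{\xi}\Big\}. \tag{11}$$

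*Then, with probability at least $1-\xi$, the output $S'$ of Algorithm 2 has the following properties.*

*(a) $S'$ commutes with $S$. For every $K$ with $\lambda_{K+1}-\lambda_K>10\varepsilon/a$, the $K$ lowest eigenvectors of $S'$ span exactly $\mathcal R(V_K)$. Exact $K$-means on them therefore attains $F^\star$.*

*(b) Suppose that every member of $\mathcal F$ is a ratio $p/q$ of polynomials of degree at most $D\ge1$, with $0\le p\le q$ and $1/Q\le q\le1$ on $[0,2d]$. Put $k=(D+1)^2$ and $\Lambda=(2d)^{2D}$. If*

$$\varepsilon\le\frac{a}{20\,kD^3Q^3(k\Lambda)^k}, \tag{12}$$

*then $S'$ is a strictly increasing function of $S$. All eigenspaces are thus recovered exactly and in order, however small the gaps.*

*(c) If $M=1$, in particular if the power response is known, then $S'=S$.*

*The algorithm uses a number of arithmetic operations and eigendecompositions polynomial in $N$, $M$, $\kappa$ and $\log(1/a)$.*

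The second term of (11) does not involve $N$. For the class of all sloped responses with $0\le c(0)\le1$, the usual grid construction gives $\log M=O(bd/\varepsilon+\log(1/\varepsilon))$. Part (a) then needs rank $O(a^{-2}\log N)$ plus a polynomial in $d$, $\kappa$, $1/a$ and the inverse gap.

Part (b) covers FIR and IIR filters of bounded order. Covering the numerator and denominator separately gives $\log M=O(D\log(Q/\varepsilon))$. We have not optimized (12). Its role is to be independent of $N$ and of the gaps.

For long diffusions, the least slope of $c$ is exponentially small in the filter order. If computation is unrestricted and there is no noise, only the slope of $\log c$ matters.

**Theorem 3** *Let $G$ have degrees at most $d$, and assume that:*

1. *$\sigma=0$, and the covariance $HBB^\top H$ is observed;*
2. *$c>0$ on the spectrum of $S$, and $\log c$ agrees there with a member of a known class of $(a,\infty)$-sloped functions on $[0,2d]$, where $a\le1/(2d)$;*
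3. *this class has an $\varepsilon$-net with $M$ elements, where $\varepsilon\le a/(72d)$.*

*There is an absolute constant $C_0$ such that, if*

$$R\ge C_0\big(a^{-2}\log(2N/\xi)+\varepsilon^{-2}\log(2M/\xi)\big), \tag{13}$$

*then an exhaustive search achieves conclusions (a) and (c) of Theorem 2 with probability at least $1-\xi$.*

For example, consider $(I-\alpha S)^{L-1}$ with unknown $\alpha\in[1/(8d),1/(4d)]$ and unknown $2\le L\le L_{\max}$. We may take $a=1/(4d)$ and $M=O(L_{\max}^2/\varepsilon)$. The leading term of (13) is then $O(d^2\log N)$ at every filter order.

Finally, the rank $a^{-2}\log N$ is necessary even for a known filter and perfectly separated communities.

**Theorem 4** *Let $N\to\infty$, with $4d$ dividing $N$, $d\le N^{1/3}$ and $a\le1/(4d)$. Let $\sigma=0$ and $c(\lambda)=1-a\lambda$. There is a random $d$-regular graph with a bisection $s\in\{\pm1\}^N$ that cuts no edge, for which the following holds. If*

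$$R\le\frac{\log N}{10a^2},$$

*then, for any $T$, every estimator $\hat s\in\{\pm1\}^N$ has $\mathbb E|s^\top\hat s|=o(N)$. If $\hat s$ is a bisection, then with probability $1-o(1)$ it cuts at least a fraction $\frac12-\frac2{\sqrt d}-o(1)$ of the edges.*

Under Theorem 1, in contrast, $W$ and $G$ have the same connected components. For $17\le d\le N^{1/3}$ and $a\le1/(4d)$, the worst-case rank needed to approximate the minimum bisection within any finite factor is therefore $\Theta(a^{-2}\log N)$.

## 4. ANALYTICAL EXAMPLES

The first example compares our results with the algorithm of [1]. Take any graph of bounded degree, $H=(I+S)^{-1}$, $\sigma=0$ and $n\ge K$. The leading eigenvectors $\hat P_K$ of $\hat C$ lie in $\mathcal R(HB)$. For a fixed unit vector $v$, the projection onto that space has norm

$$\sup_u\frac{(Hv)^\top Bu}{\|HBu\|_2}\le(1+2d)\,\|\operatorname{Proj}_{\mathcal R(B)}Hv\|_2 .$$

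Hence $\mathbb E\|\hat P_K^\top V_K\|_F^2\le K(1+2d)^2R/N$. The embedding of [1] is asymptotically orthogonal to the true one whenever $R=o(N)$. Theorem 2(b) recovers the true embedding exactly from $R=O(\log N)$.

The second example shows why Theorem 2 recovers eigenspaces rather than edges when the filter is unknown. The Laplacian of the icosahedron has distinct eigenvalues $0,\ 5-\sqrt5,\ 6,\ 5+\sqrt5$. The antipodal map acts on the four eigenspaces by the signs $+,-,+,-$. Adding the six antipodal edges therefore preserves the eigenspaces and gives eigenvalues $0,\ 7-\sqrt5,\ 6,\ 7+\sqrt5$, in the same order. With suitable sloped filters, the two graphs generate identically distributed data.

The third example shows that the distortion $\kappa^2$, which (8) approaches as $\delta\to0$, is optimal for weighted graphs. Consider two disjoint edges with weights $(1,1+\kappa t)$, and let $c$ have slopes $b$ and then $a$ between consecutive distinct eigenvalues. Weights $(\kappa,\kappa+t)$ with slopes $a$ and then $b$ produce the same $C$. As $t\to\infty$, the ratios of the squared weights in the two graphs differ by a factor tending to $\kappa^4$. Any estimate has distortion at least $\kappa^2-o(1)$ for one of them.

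**Conclusions.** Blind community detection at low rank needs neither a spectral gap nor a nearly ideal filter. A sloped response and an isotropic excitation of logarithmic rank determine all cuts approximately, and Theorem 2 gives conditions under which they determine the spectral embedding exactly.

Some spread of the excitation is necessary. If only $R$ nodes are excited, an FIR filter of order $L$ reaches at most $R(d+1)^{L-1}$ nodes. Gaussianity is not essential to Theorem 1, whose proof uses only $\|\hat C-C\|_{\max}\le\delta$. We leave open whether the search over filters in Algorithm 2 can be avoided, and whether Theorem 3 can be achieved in polynomial time.

## 6. PROOF OF THEOREM 1

We begin with two lemmas that are also used in later sections.

**Lemma 1** *For a fixed unit vector $u$ and $0<\delta\le1$,*

$$\mathbb P\big(|u^\top(\hat C-C)u|>\delta\big)\le4e^{-n\delta^2/72}. \tag{14}$$

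*Consequently, $\|\hat C-C\|_{\max}\le\delta$ with probability at least $1-4N^2e^{-n\delta^2/72}$.*

*Proof.* The variable $\|B^\top Hu\|_2^2$ is distributed as $\|Hu\|_2^2\,\chi_R^2/R$. Given $B$, the variable $u^\top\hat Cu$ is distributed as $(\|B^\top Hu\|_2^2+\sigma^2)\chi_T^2/T$. Apply the standard bound $\mathbb P(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8}$ to both, with $t=\delta/3$. Outside the two exceptional events, the error is at most $(2t+t^2)\,u^\top Cu\le\delta$. For the second claim, apply (14) to the $N^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, and polarize. ∎

**Lemma 2** *Let $X,X'$ be symmetric, and let $c$ be $(a,b)$-sloped on the union of their spectra. For any matrix $Y$, put $Z=XY-YX'$ and $Z_c=c(X)Y-Yc(X')$. Then*

$$-\langle Z_c,Z\rangle\ge a\|Z\|_F^2,\qquad\|Z_c\|_F\le b\|Z\|_F. \tag{15}$$

*If $Z$ has integer entries and $\|Z_c\|_{\max}<a$, then $Z=0$.*

The second inequality in (15) is the one in [12].

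*Proof.* Use an orthonormal eigenbasis of $X$ on the left and one of $X'$ on the right. The entries of $Z$ become $(x_k-x'_l)\tilde Y_{kl}$, and those of $Z_c$ become $(c(x_k)-c(x'_l))\tilde Y_{kl}$. Now (15) follows term by term from (1). For integer $Z$,

$$a\|Z\|_1\le a\|Z\|_F^2\le\|Z_c\|_{\max}\|Z\|_1,$$

which gives the last claim. ∎

We prove the theorem in its weighted form. By Lemma 1 we may assume $\|\hat C-C\|_{\max}\le\delta$. Then

$$|C_{ij}|-2\delta\le\sqrt{W_{ij}}\le|C_{ij}|\qquad(i\ne j). \tag{16}$$

Fix $x\in\mathbb R^N$, and put $\omega_{ij}=(x_i-x_j)^2$ and $\mathcal E=\sum_{i<j}A_{ij}^2\omega_{ij}$. For an unweighted graph, $\mathcal E=x^\top Sx$.

Apply Lemma 2 with $X=X'=S$ and $Y=\operatorname{diag}(x)$. Here $Z_{ij}=-A_{ij}(x_j-x_i)$ and $(Z_c)_{ij}=C_{ij}(x_j-x_i)$, so

$$\sum_{i<j}A_{ij}C_{ij}\omega_{ij}\ge a\mathcal E,\qquad\sum_{i<j}C_{ij}^2\omega_{ij}\le b^2\mathcal E. \tag{17}$$

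The second inequality and (16) give $x^\top\hat Sx=\sum_{i<j}W_{ij}\omega_{ij}\le b^2\mathcal E$.

For the lower bound, use the first inequality in (17), then (16) and $A_{ij}\le A_{ij}^2$, and finally Cauchy–Schwarz:

$$(a-2\delta)\mathcal E\le\sum_{i<j}A_{ij}\sqrt{W_{ij}}\,\omega_{ij}\le\sqrt{\mathcal E\cdot x^\top\hat Sx}.$$

Thus $x^\top\hat Sx\ge(a-2\delta)^2\mathcal E$. ∎

### 6.1. Proof of Corollary 1

Applying (8) to indicator vectors shows that every cut in $W$ is between $a^2/4$ and $b^2$ times the same cut in $G$. This proves (a).

By (8), the eigenvalues of $\hat S$ satisfy $\hat\lambda_k\le b^2\lambda_k$, and its largest weighted degree satisfies $\hat d\le b^2d$. Cheeger's inequality [13], applied after adding loops to equalize the degrees, says that the best threshold cut has $W$-weight at most $|U|(2\hat d\hat\lambda_2)^{1/2}$. This is at most $b^2|U|\sqrt{2d\lambda_2}$, which proves (b).

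Let $\hat V_K$ contain the $K$ lowest eigenvectors of $\hat S$. Every unit vector $x\in\mathcal R(\hat V_K)$ satisfies

$$\lambda_{K+1}\|V_{N-K}^\top x\|_2^2\le x^\top Sx\le4a^{-2}\hat\lambda_K\le4\kappa^2\lambda_K.$$

Hence $\|V_KV_K^\top-\hat V_K\hat V_K^\top\|_2\le2\kappa\sqrt{\lambda_K/\lambda_{K+1}}$. It is shown in [1, (19)–(21)], following [15], that exact $K$-means on any $N\times K$ matrix $\hat V_K$ with orthonormal columns satisfies

$$\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}\le\sqrt{8K}\,\|V_KV_K^\top-\hat V_K\hat V_K^\top\|_2.$$

This proves (c). ∎

## 7. PROOF OF THEOREM 2

The proof rests on two propositions. The first says that a nearly correct filter leads to the correct graph. The second says that an approximate fit forces exact agreement of eigenspaces.

**Proposition 1** *If $\|\hat C-c'(S)\|_{\max}\le a/8$, then step 2 of Algorithm 2, run with $c'$, ends with $S'=S$.*

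**Proposition 2** *Let $S,S'$ be Laplacians of graphs with degrees at most $d$. Let $c,c'$ be $(a,\infty)$-sloped on $[0,2d]$, and suppose that*

$$\|c(S)-c'(S')\|_2\le5\varepsilon,\qquad\varepsilon<a/(20d). \tag{18}$$

*Then conclusion (a) of Theorem 2 holds. If $c,c'$ are rational as in (b) and (12) holds, then conclusion (b) holds.*

The test vectors in step 4 depend on the data, so we first confine them to a fixed set. For each $c'\in\mathcal F_\varepsilon$, Lemma 2 with $Y=I$ shows that at most one symmetric integer matrix $X$ satisfies $\|c'(X)-C\|_{\max}<a/2$. The resulting matrices $c'(X)$ form a *nonrandom* list of at most $M$ elements. Pairs from this list determine at most $M^2$ test vectors.

By Lemma 1 and (11), with probability at least $1-\xi$,

$$\|\hat C-C\|_{\max}\le a/16,\qquad|u^\top(\hat C-C)u|\le\varepsilon\ \text{ for all these }u. \tag{19}$$

Assume (19). Every matrix kept in step 3 is within $3a/16<a/2$ of $C$ entrywise, so it belongs to the list.

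Choose $c^\circ\in\mathcal F_\varepsilon$ within $\varepsilon$ of $c$ on the spectrum, and put $C^\circ=c^\circ(S)$. Then $\|C^\circ-C\|_2\le\varepsilon$ and $\|\hat C-C^\circ\|_{\max}\le a/8$. By Proposition 1, the pair $(c^\circ,S)$ is kept. This proves (c).

Step 4 is a minimum-distance selection as in [16]. By (19), the score of $C^\circ$ is at most $2\varepsilon$, so the same is true of the selected $C'$. Using the test vector for these two matrices gives $\|C'-C^\circ\|_2\le4\varepsilon$. Hence (18) holds, and Proposition 2 gives (a) and (b).

For the running time, the smooth part of (7) has gradient $\hat C-c'(X)$. By Lemma 2, it is $a$-strongly convex with a $b$-Lipschitz gradient. The minimizer is within $\|\hat C-c'(S')\|_F/a$ of $S'$. Proximal gradient descent started at $S'$ therefore reaches accuracy $1/10$ in $O(\kappa\log(N\kappa/a))$ steps, each using one eigendecomposition. The other steps are polynomial in $N$ and $M$. ∎

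### 7.1. Proof of Proposition 1

Suppose the current $S'$ differs from $S$ on a set $\Omega$ of $m$ entries. Let $X$ minimize (7), and put $Z=X-S$. We follow the basic inequality for the Lasso [17]. Optimality of $X$ gives

$$\langle\hat C-c'(X),Z\rangle\le\tfrac a8\big(\|S-S'\|_1-\|X-S'\|_1\big).$$

Add $\langle c'(S)-\hat C,Z\rangle\le\frac a8\|Z\|_1$ and apply Lemma 2 with $Y=I$:

$$a\|Z\|_F^2\le\tfrac a8\big(\|Z\|_1+\|S-S'\|_1-\|X-S'\|_1\big).$$

An entry outside $\Omega$ contributes zero to the bracket, and an entry in $\Omega$ contributes at most $2|Z_{ij}|$. The bracket is thus at most $2\sqrt m\,\|Z\|_F$, so $\|Z\|_F\le\sqrt m/4$.

If $m=0$, rounding returns $S$. If $m\ge1$, the computed minimizer is within $0.35\sqrt m$ of $S$. An entry is rounded incorrectly only if its error is at least $1/2$, so at most $0.49m$ entries are wrong after rounding. Initially $m\le N^2$, so none is wrong after $\lceil2\log_2N\rceil$ rounds. ∎

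### 7.2. Proof of Proposition 2

Since $c'(S')$ commutes with $S'$,

$$\|[c(S),S']\|_{\max}\le\|[c(S)-c'(S'),S']\|_2\le20d\varepsilon<a.$$

The matrix $[S,S']$ has integer entries. Lemma 2 with $X=X'=S$ and $Y=S'$ shows that it is zero.

Take a common orthonormal eigenbasis, with eigenvalue pairs $(\lambda_i,\lambda_i')$ ordered by $\lambda_i$. By (18), $|c(\lambda_i)-c'(\lambda_i')|\le5\varepsilon$. If $\lambda_j-\lambda_i>10\varepsilon/a$, then

$$c'(\lambda_i')-c'(\lambda_j')\ge a(\lambda_j-\lambda_i)-10\varepsilon>0,$$

so $\lambda_i'<\lambda_j'$. Applying this to all $i\le K<j$ proves (a).

Now let $c=p/q$ and $c'=p'/q'$, and define

$$P(x,y)=p(x)q'(y)-p'(y)q(x).$$

Then $\|P(S,S')\|_{\max}\le\|P(S,S')\|_2\le5\varepsilon$. We will perturb $P$ so that it vanishes exactly at $(S,S')$.

Let $\mathcal A$ be the $N^2\times k$ matrix whose columns list the entries of $S^i(S')^j$, for $0\le i,j\le D$. Its entries are integers bounded by $\Lambda$ in absolute value. If $f$ is the coefficient vector of $P$, every entry of $\mathcal Af$ is at most $5\varepsilon$ in absolute value.

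Choose a nonsingular square submatrix $\mathcal A_{IJ}$ of maximal size. Its determinant is a nonzero integer, so Cramer's rule bounds the entries of its inverse by $(k\Lambda)^{k-1}$. Subtract $\mathcal A_{IJ}^{-1}(\mathcal Af)_I$ from the coordinates of $f$ in $J$. The new vector is annihilated by the rows in $I$, and hence by all rows.

We have obtained a polynomial $E$ with $(P+E)(S,S')=0$ and coefficients bounded by $5\varepsilon k(k\Lambda)^{k-1}$. On $[0,2d]^2$, both $E$ and its first partial derivatives are bounded by $e=5\varepsilon kD(k\Lambda)^k$.

Markov's inequality for polynomials bounds the derivatives of $q$ and $q'$ by $D^2$ on $[0,2d]$. The partial derivatives of $E(x,y)/(q(x)q'(y))$ are therefore at most $2D^2Q^3e$ in absolute value, which is at most $a/2$ by (12). It follows that

$$\Phi(x,y)=c(x)-c'(y)+\frac{E(x,y)}{q(x)q'(y)}$$

is strictly decreasing in $x$ and strictly increasing in $y$. It vanishes at every $(\lambda_i,\lambda_i')$. Hence $\lambda_i=\lambda_j$ implies $\lambda_i'=\lambda_j'$, and $\lambda_i<\lambda_j$ implies $\lambda_i'<\lambda_j'$. ∎

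## 8. PROOF OF THEOREM 3

We use the exponential metric increasing property.

**Lemma 3** [18] *For symmetric $X,X'$ and every unitarily invariant norm,*

$$|\!|\!|X'-X|\!|\!|\le|\!|\!|\log(e^{-X/2}e^{X'}e^{-X/2})|\!|\!|.$$

Factor the observed covariance as $Y_0Y_0^\top$, with $Y_0\in\mathbb R^{N\times R}$. Multiply $Y_0$ on the right by an independent Haar orthogonal matrix. The product has the law of $HB$, so after rescaling we have $R$ independent samples from $\mathcal N(0,C)$. Split them into two halves.

**Candidates.** Fix $\ell$ in the net. We compare graphs with degrees at most $d$ in pairs, in the spirit of [19]. Given Laplacians $S_1,S_2$, choose linear coordinates in which the covariances $e^{\ell(S_1)}$ and $e^{\ell(S_2)}$ become $I$ and $\operatorname{diag}(e^{x_i})$. Retain the coordinates in $J=\{i:|x_i|\ge a/2\}$. A graph wins if it gives the first half of the sample strictly larger likelihood on these coordinates.

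This rule is symmetric in the two graphs, so at most one graph wins all its comparisons. If it exists, keep it as the candidate for $\ell$.

We show that $S$ is kept when $\ell$ is within $\varepsilon$ of $\log c$ on the spectrum. Take $S_1=S$ and $Z=S-S_2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z$, and order the $|x_i|$ decreasingly. Lemma 2, von Neumann's trace inequality and Lemma 3 give

$$a\|Z\|_F^2\le\langle\ell(S_2)-\ell(S),Z\rangle\le\sum_i|x_i|s_i.$$

Since $\sum_is_i\le\|Z\|_1\le\|Z\|_F^2$, the indices in $J$ contribute at least $a\|Z\|_F^2/2$ to this sum.

Put $\psi(x)=\min(x^2,|x|)$. Because $as_i\le2ad\le1$, we have $|x_i|\,as_i\le\psi(x_i)+a^2s_i^2/4$. Summing over $J$ yields

$$\sum_{i\in J}\psi(x_i)\ge a^2\|Z\|_F^2/4. \tag{20}$$

The log-likelihood ratio in favor of $S_2$, for one sample $y$, is

$$\Theta=\tfrac12\sum_{i\in J}\big((1-e^{-x_i})y_i^2-x_i\big).$$

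Split $J=J_+\cup J_-$ and $\Theta=\Theta_++\Theta_-$ by the sign of $x_i$. In our coordinates, the true covariance lies between $e^{-\varepsilon}I$ and $e^\varepsilon I$. The Gaussian integral $\mathbb Ee^{\Theta_+/2}$ increases with the covariance, while $\mathbb Ee^{\Theta_-/2}$ decreases. Therefore

$$\mathbb Ee^{\Theta_\pm/2}\le\prod_{i\in J_\pm}\big(\cosh(x_i/2)-(e^{\pm\varepsilon}-1)\sinh(x_i/2)\big)^{-1/2}.$$

We have $\log\cosh(x/2)\ge\psi(x)/9$ and $|e^{\pm\varepsilon}-1|\le2\varepsilon$. So the logarithm of each bracket is at least $\psi(x_i)/9-2\varepsilon|x_i|$. This is at least $\psi(x_i)/18$, because $\min(|x_i|,1)\ge a/2\ge36\varepsilon$. Cauchy–Schwarz and (20) now give

$$\mathbb Ee^{\Theta/4}\le\exp(-a^2\|Z\|_1/288).$$

Thus $S$ fails to beat $S_2$ with probability at most $\exp(-\lfloor R/2\rfloor a^2\|Z\|_1/288)$. At most $(2N^2)^j$ integer matrices have $\|Z\|_1=j$. By (13) and a union bound, $S$ wins every comparison with probability at least $1-\xi/2$. This gives conclusion (c).

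**Selection.** For positive definite matrices, use the metric

$$\operatorname{dist}(C',C'')=\max_{u\ne0}\big|\log(u^\top C'u)-\log(u^\top C''u)\big|.$$

Choose a maximizing vector for every pair of candidate covariances $e^{\ell(S')}$. These vectors are independent of the second half of the sample. By (13) and the chi-square bound, that half estimates every corresponding $\log(u^\top Cu)$ within $\varepsilon$, with probability at least $1-\xi/2$.

Select the candidate whose largest discrepancy from these estimates is smallest. As in Section 7, it satisfies $\operatorname{dist}(C',C)\le5\varepsilon$, that is, $e^{-5\varepsilon}C\preceq C'\preceq e^{5\varepsilon}C$. Operator monotonicity of the logarithm gives $\|\log C'-\log C\|_2\le5\varepsilon$. Proposition 2, applied to the logarithmic responses, gives conclusion (a). ∎

## 9. PROOF OF THEOREM 4

**Construction.** Write $N=4md$. Divide the nodes into $d$ left groups and $d$ right groups, each of size $2m$. Label a uniformly random half of each group $+1$ and the rest $-1$, which defines $s$. For each left group, right group and sign, join the two halves of that sign by an independent uniform perfect matching. The graph is simple and $d$-regular, and $s$ cuts no edge.

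The observations are a randomized function of $HB$. After rescaling, its columns are $R$ independent samples from $\mathcal N(0,I+\rho A)$, where $\rho=a/(1-ad)$. Note that $\rho\le4a/3$ and $\rho d\le1/3$.

**Proposition 3** *The mutual information between $s$ and these samples is at most*

$$\mathcal I=2d^2e^{3a^2R}(1+\log N).$$

Under the hypotheses, $\mathcal I=o(N)$. For fixed $x\in\{\pm1\}^N$, Hoeffding's bound for sampling without replacement [21] gives $\mathbb Ee^{t\,s^\top x}\le e^{Nt^2}$. The variational formula for relative entropy then yields, for all $t>0$,

$$t\,\mathbb E|s^\top\hat s|\le\mathcal I+\log2+Nt^2.$$

Hence $\mathbb E|s^\top\hat s|\le2\sqrt{N(\mathcal I+\log2)}=o(N)$.

For a fixed bisection $x$, let $Y_x$ be the sum of $x_ux_v$ over the edges. The fraction of edges cut by $x$ is $\frac12-Y_x/(Nd)$. Let $l_\pm$ and $r_\pm$ be the sums of $x$ over the left and right nodes with label $\pm1$. Then $l_\pm+r_\pm=\pm s^\top x/2$, so

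$$\mathbb E[Y_x\mid s]=\frac{l_+r_++l_-r_-}{m}\le\frac{d\,(s^\top x)^2}{2N}.$$

Applying Hoeffding's bound to each of the $2d^2$ matchings shows that the centered $Y_x$ has conditional moment generating function at most $e^{Ndt^2}$. It therefore exceeds $2N\sqrt d$ with probability at most $e^{-N}$. A union bound over $x$ shows that, with probability $1-o(1)$, every bisection cuts at least a fraction

$$\frac12-\frac{(s^\top x)^2}{2N^2}-\frac2{\sqrt d}$$

of the edges. Taking $x=\hat s$ completes the proof. ∎

### 9.1. Proof of Proposition 3

Let $P_s$ be the law of the samples given $s$, and $P_0$ the law of $R$ standard Gaussian vectors. The mutual information is at most the mean over $s$ of

$$\mathrm{KL}(P_s\|P_0)\le\log\int\frac{dP_s}{dP_0}\,dP_s=\log\mathbb E\det(I-\rho^2AA')^{-R/2}. \tag{21}$$

Here $A,A'$ are independent graphs with labels $s$. The equality is the standard Gaussian integral used in covariance lower bounds such as [20].

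Fix $A$. Reveal $A'$ one matching at a time, and within each matching reveal the partner of one left node at a time. Let $A''$ be the part revealed so far, and put

$$\Gamma=(I-\rho^2AA'')^{-1}A=\sum_{k\ge0}\rho^{2k}(AA'')^kA.$$

This matrix is symmetric and entrywise nonnegative. Its diagonal vanishes, because both graphs respect the same bipartition. Every node has at most one $A$-neighbor in each group, so the entries in any row of $\Gamma$ sum, over any one group, to at most $\sum_k(\rho d)^{2k}\le9/8$.

By the determinant formula for a rank-two update, adding the edge $\{u,v\}$ multiplies $\det(I-\rho^2AA'')$ by $(1-\rho^2\Gamma_{uv})^2$. Put $\theta_v=8\Gamma_{uv}/9$. These numbers sum to at most one over the target group, and $\rho^2\Gamma_{uv}\le2a^2\theta_v\le1/8$. The quantity $\det(I-\rho^2AA'')^{-R/2}$ is therefore multiplied by

$$(1-\rho^2\Gamma_{uv})^{-R}\le e^{3a^2R\theta_v}\le1+\theta_ve^{3a^2R}.$$

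If $j$ partners remain available, $v$ is uniform among them. The conditional mean of this factor is then at most $1+e^{3a^2R}/j$. Multiplying over $j=m,\dots,1$ and over the $2d^2$ matchings bounds (21) by

$$2d^2e^{3a^2R}\sum_{j=1}^m\frac1j\le\mathcal I.\qquad∎$$
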